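# Restoring $k$-Anonymity after Few Edits: Deletions and Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table is $k$-anonymous when each of its rows occurs at least $k$ times, and one deleted or inserted row can destroy this property. We ask how hard it is to restore it, with the minimum number of suppressed entries, after a few such edits. The value of $k$, the number of columns and the alphabet are part of the input. First we show that a single insertion makes the problem NP-hard, even over a ternary alphabet. Then we show that after $\delta\ge1$ deletions a table with $n$ rows and $m$ columns can be repaired optimally in time $2^{O(\delta)}n^{\delta+1}(m+\log n)$. Under the Strong Exponential Time Hypothesis, the exponent $\delta+1$ is optimal for every $\delta\geq 1$, again over a ternary alphabet. Finally, we give a polynomial-time approximation scheme for any fixed number of deletions and insertions. An efficient scheme does not exist, even for one insertion, unless FPT = W[1].

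## 1 Introduction

A collection of personal data seldom stays the same for long. Participants join a study and others withdraw their consent, and the privacy of those who remain must be protected after each change.

In the $k$-anonymity model [21, 22], the data form a table with one row per individual, and every row must occur at least $k$ times. To reach this state, one partitions the rows into clusters of size at least $k$ and suppresses, in each cluster, the columns on which its rows disagree. Minimizing the number of suppressed entries is NP-hard [19]. It is APX-hard for $k=3$ and a binary alphabet [7], it is polynomial for $k=2$ [6], and it has an $O(k)$-approximation [1].

The parameterized study of the problem started in [11]. Beretta, Bonizzoni, Della Vedova, Dondi and Pirola [5] proved that it is W[1]-hard in the number of suppressions. They also gave a fixed-parameter algorithm for the number of columns together with the alphabet size. The problem is fixed-parameter tractable in the number of distinct rows as well [8].

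The tables built in the W[1]-hardness proof of [5] are almost anonymous. All groups of identical rows but one have more than $k$ rows, and the remaining group lacks $\binom h2$ rows, where $h$ is the size of the clique sought. This suggests the question of the present paper.

> *If a $k$-anonymous table loses or gains a constant number of rows, can it be repaired optimally in polynomial time?*

This is a parameterization by distance from triviality [15]. The algorithms mentioned above do not apply, because even one edit places no bound on $k$, on the number of columns, on the number of distinct rows, or on the cost of the repair. Changing tables have been studied through maintenance heuristics [23] and through the inferences allowed by several releases [10, 26]. We consider only the optimization problem, for which we know of no earlier complexity study in terms of the number of edits.

The repair is not a local matter. A group that has become too small can borrow a row from a group of size exactly $k$, which must then borrow in turn or be split among other clusters. After a single deletion, an optimal repair may already have to find the closest pair of distinct rows in the whole table.

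We show that the answer depends on the kind of edit. One insertion is NP-hard, while any fixed number $\delta$ of deletions can be handled in polynomial time. Under the Strong Exponential Time Hypothesis (SETH) [16], the best exponent of $n$ is exactly $\delta+1$. The algorithm for deletions also accepts tables that already contain suppressed entries, so it can repair an anonymized table whose original values have been discarded. For tables without earlier suppressions, any fixed number of edits of both kinds admits a polynomial-time approximation scheme (PTAS). Table 1 collects these results.

| Edits | Upper bound | Lower bound |
|---|---|---|
| $\delta$ deletions, $\delta$ a parameter | **XP; FPT in $(\delta,m)$** | W[1]-hard, by the reduction of [5] |
| $\delta\ge1$ deletions, $\delta$ fixed | **time $O(n^{\delta+1}(m+\log n))$** | **no time $n^{\delta+1-\varepsilon}m^{O(1)}$ under SETH** |
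| $\delta$ deletions and $\nu\ge1$ insertions, both fixed | **PTAS** | **NP-hard; no efficient PTAS unless FPT = W[1]** |

*Table 1. Complexity of restoring $k$-anonymity in a table with $n$ rows and $m$ columns, with $k$ in the input. New results are in bold. The new lower bounds hold over a ternary alphabet.*

Section 2 fixes the notation, and Section 3 treats one insertion. Section 4 gives the exact algorithm for deletions, and Section 5 the matching lower bound. Section 6 presents the approximation scheme. Two proofs of Section 5 are in the Appendix.

## 2 Preliminary Definitions

A *table* $R$ is a collection of $n$ rows of length $m$ over an alphabet $\Sigma$, with repetitions allowed. We assume $2\le k\le n$, and we write $H$ for the Hamming distance. As in [5], a *group* is a maximal set of identical rows, and $s(g)$ is the size of the group $g$. The number of groups is $t$. A group is *small* if $s(g)<k$ and *large* if $s(g)>k$.

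The *width* $w(X)$ of a nonempty set $X$ of groups is the number of columns in which they do not all hold the same symbol of $\Sigma$. The *support* $supp(P)$ of a set $P$ of rows is the set of groups that it meets, and $w(P)=w(supp(P))$.

**Problem 1.** $k$-AP.
**Input:** a table $R$ and an integer $k$.
**Output:** a partition $\Pi$ of $R$ into *clusters* of at least $k$ rows, of minimum cost $c(\Pi)=\sum_{P\in\Pi}|P|\,w(P)$.

Any partition into clusters of at least $k$ rows is called a *solution*. We denote by $k$-AP$(\delta,\nu)$ the restriction of $k$-AP to tables obtained from a $k$-anonymous table by at most $\delta$ deletions and at most $\nu$ insertions of rows. Following the notation of [5], $\langle\delta\rangle$-AP is $k$-AP$(\delta,0)$ parameterized by $\delta$.

The *deficiency* of a group is $def(g)=\max\{0,k-s(g)\}$, and $def(R)=\sum_g def(g)$. A table is an instance of $k$-AP$(\delta,0)$ exactly when $def(R)\le\delta$.

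Widths have the following two properties.

- **(W1)** If $X\subseteq Y$, then $w(X)\le w(Y)$.
- **(W2)** If $g\in X\cap Y$, then $w(X\cup Y)+w(\{g\})\le w(X)+w(Y)$.

For (W2), a column counted for $X\cup Y$ is counted for $X$ or for $Y$, and a column counted for $\{g\}$ is counted for both.

In Section 4, and only there, the input may also contain the suppression mark $*\notin\Sigma$. Then $w(\{g\})$ is the number of marks in a row of $g$, the cost counts all marks in the output, and (W1) and (W2) still hold. In the other sections $w(\{g\})=0$.

Let $\Pi$ be a solution. A cluster is *pure* if it meets one group, and *mixed* otherwise. It is *tight* if it has exactly $k$ rows, and *loose* otherwise. A group is *active* if it meets a mixed cluster, so every small group is active. A *donor* is an active group that also meets a pure cluster, so every donor is large.

The *incidence graph* $F(\Pi)$ is the bipartite graph joining each cluster to the groups in its support. A component is *nontrivial* if it contains a mixed cluster. The groups in nontrivial components are exactly the active groups.

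## 3 $k$-AP$(0,1)$ is NP-hard

We reduce from $h$-Clique, which is NP-hard and W[1]-hard [14]. From [5] we take the idea of representing an edge by a group with one row to spare.

Let $G$ be a graph with $N\ge2$ edges, let $h\ge3$, and set $k=\binom h2+1$ and $\lambda=\lceil\log_2N\rceil$. Assign to the edges binary words of length $8\lambda$ at pairwise distance at least $\lambda$. A Hamming ball of radius $\lambda$ contains fewer than $2^{5\lambda}$ such words, so a greedy choice finds them in polynomial time.

The table $R$ has a group of $k+1$ rows for each edge, and one further row $z$. Its columns form two blocks.

- The first block has $\ell=8kh\lambda$ columns. An edge holds its word repeated $kh$ times, and $z$ holds the symbol $2$ everywhere.
- The second block has $\lambda$ columns for each vertex. An edge holds $1$ in the columns of its endpoints and $0$ elsewhere, and $z$ holds $0$ everywhere.

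Without $z$, the table is $k$-anonymous.

**Lemma 1.** *If $G$ has an $h$-clique, then $R$ has a solution of cost $k(\ell+h\lambda)$.*

*Proof.* Cluster $z$ with one row of each edge of the clique. This cluster has $k$ rows and width $\ell+h\lambda$. All other rows form pure clusters. ∎

**Lemma 2.** *If $G$ has no $h$-clique, then every solution costs at least $k(\ell+(h+1)\lambda)$.*

*Proof.* The cluster $P$ containing $z$ has width at least $\ell$. If $|P|>k$, it costs at least $k\ell+8kh\lambda$, which is enough. So let $|P|=k$.

Suppose that $P$ contains two rows of the same edge. Between $2$ and $k-1$ rows of that edge lie outside $P$, so some other cluster meets two edges. That cluster has width at least $kh\lambda\ge(h+1)\lambda$, and the bound follows.

Otherwise $P$ meets $\binom h2$ distinct edges. They have at least $h+1$ endpoints, so $w(P)\ge\ell+(h+1)\lambda$. ∎

The ratio of the two bounds is $1+1/(8kh+h)$, which depends only on $h$. We obtain the following result.

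**Theorem 3.** *With $k$ in the input, $k$-AP$(0,1)$ is NP-hard over a ternary alphabet. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation in time $f(\varepsilon)(nm)^{O(1)}$ for any computable $f$.*

## 4 An XP algorithm for $\langle\delta\rangle$-AP

We will show that some optimal solution has at most $6\delta$ active groups, that each of its clusters meets at most $\delta+1$ groups, and that its incidence graph is a forest. Such a solution can be assembled one cluster at a time by color coding. Only the bound $\delta+1$ then enters the exponent.

### 4.1 Choosing a canonical solution

Let $\Phi(\Pi)=\sum_{P\in\Pi}(|supp(P)|-1)$. A solution is *canonical* if it minimizes, in lexicographic order, the following five quantities: the cost, $\Phi$, the number of mixed clusters, the number of clusters, and the number of loose clusters. This subsection holds for every table.

We use the exchange operation familiar from transportation problems. Let $P_0,g_1,P_1,\dots,g_l,P_l$ be a path of $F(\Pi)$, or a cycle with $P_l=P_0$. *Shifting $\theta$ rows* along it means moving $\theta$ rows of $g_i$ from $P_{i-1}$ to $P_i$, for all $i$. No support grows, so by (W1) no width grows. Along a path only the sizes of $P_0$ and $P_l$ change, and along a cycle no size changes.

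A group is *absorbed* if it is not small and lies entirely inside one mixed cluster.

**Lemma 4.** *A canonical solution $\Pi$ has the following properties.*

1. *$F(\Pi)$ is a forest.*
2. *Each component contains at most one loose cluster.*
3. *Each cluster $P$ meets a group all of whose other clusters have width greater than $w(P)$.*
4. *No group that is not small meets exactly two clusters, both tight and mixed.*
5. *Each component contains at most one absorbed group, and its cluster is loose.*
6. *Each nontrivial component contains a small group.*

*Proof.* In each case a violation yields a lexicographically better solution.

(1) Shift as many rows as possible along a cycle. The cost does not grow and an edge disappears, so $\Phi$ decreases.

(2) Let $P_0$ and $P_l$ be loose clusters joined by a path, with $w(P_l)\le w(P_0)$. Shift rows from $P_0$ to $P_l$ until an edge disappears or $P_0$ becomes tight. The cost does not grow. If an edge disappears, $\Phi$ decreases. Otherwise all supports are unchanged and there is one loose cluster fewer.

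(3) Otherwise each row of $P$ can be moved to another cluster that meets its group and has width at most $w(P)$. This removes $P$ and increases none of the first three quantities.

(4) Let $g$ be such a group, with clusters $P$ and $P'$. Replace them by a pure cluster of $k$ rows of $g$ and a cluster made of the other $k$ rows. By (W1) and (W2) the cost does not grow. Since the supports of $P$ and $P'$ intersect, $\Phi$ does not grow. The number of mixed clusters decreases.

(5) A mixed cluster containing at least $k$ rows of one group is loose. By (2), two absorbed groups of a component would lie in the same cluster. Making one of them a pure cluster does not increase the cost and decreases $\Phi$.

(6) Otherwise make every group of the component a pure cluster. Again the cost does not grow and $\Phi$ decreases. ∎

By (3), a group meets at most one pure cluster.

**Lemma 5.** *Let $K$ be a nontrivial component of a canonical solution, with $d_K$ small groups and $p_K$ donors. Then $K$ contains at most $3(d_K+p_K)$ groups.*

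*Proof.* A leaf of the tree $K$ is the pure cluster of a donor, a small group, or an absorbed group. Hence $K$ has $l\le d_K+p_K+1$ leaves.

At most $d_K+p_K$ groups are small or donors. At most $l$ groups are adjacent to the loose cluster, if there is one, since no degree in a tree exceeds the number of leaves. Any other group meets only tight mixed clusters, so it has degree at least $3$ by Lemma 4(4) and (5). A tree with $l$ leaves has at most $l-2$ such vertices. The total is at most $d_K+p_K+2l-2\le3(d_K+p_K)$. ∎

### 4.2 Bounding the donors and the supports

Order the clusters of a canonical solution by nondecreasing width, placing loose clusters before tight clusters of the same width. The *home* of a group is the first cluster that meets it. By Lemma 4(3), every cluster is the home of some group. A row is a *guest* if it lies outside the home of its group.

**Lemma 6.** *Let $def(R)\le\delta$. A canonical solution has at most $\delta$ donors and at most $6\delta$ active groups, and each of its clusters meets at most $\delta+1$ groups.*

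*Proof.* A pure cluster is the home of its group, so it contains no guest. Neither does a loose cluster $P$. Indeed, the home of such a guest would be tight by Lemma 4(2). As it precedes $P$, it would have smaller width, and sending the guest home would lower the cost.

For each guest, draw an arc from its home to the cluster containing it. All arcs go forward in the order. Let $in(P)$ and $out(P)$ count the arcs entering and leaving $P$, and let $\delta_P$ be the total deficiency of the groups with home $P$. We claim that
$$in(P)-out(P)\le\delta_P.$$
If $P$ is loose, then $in(P)=0$. If $P$ is tight, the groups with home $P$ contain exactly $k-in(P)+out(P)$ rows. There is at least one such group, so they contain at least $k-\delta_P$ rows. This proves the claim.

Summing over a set $\mathcal C$ of clusters that no arc leaves, we find that at most $\sum_{P\in\mathcal C}\delta_P$ arcs enter $\mathcal C$. We use this twice.

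First, no arc leaves the set of mixed clusters, and each donor sends an arc into it. So there are at most $\delta$ donors. There are also at most $\delta$ small groups, and Lemma 5 gives at most $6\delta$ active groups.

Second, no arc leaves the set of clusters that follow a given cluster $P$, and every arc leaving $P$ enters that set. Hence
$$out(P)+\delta_P\le\delta. \tag{1}$$

Let $P$ be tight, and let $g$ have home $P$. By (1), $P$ contains at least $s(g)-out(P)\ge k-\delta$ rows of $g$. So it contains at most $\delta$ other rows, and it meets at most $\delta+1$ groups.

Let $P$ be loose and mixed. Every group meeting $P$ has home $P$. At most $\delta_P$ of these groups are small, at most $out(P)$ have a row outside $P$, and any other one is absorbed. By (1) and Lemma 4(5), there are at most $\delta+1$ in all. ∎

### 4.3 Computing a solution

A solution is *$q$-simple* if its incidence graph is a forest, it has at most $q$ active groups, and each mixed cluster has fewer than $2k$ rows.

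**Lemma 7.** *A canonical solution with at most $q$ active groups can be made $q$-simple by splitting mixed clusters, without increasing its cost.*

*Proof.* List the rows of a mixed cluster $P$ group by group, and cut the list into consecutive pieces of between $k$ and $2k-1$ rows. The pieces and the groups partition the list into intervals in two ways, so their incidence graph is a forest. The groups of $P$ lie in different components once the vertex $P$ is removed, so no cycle arises. No group becomes active, and by (W1) the cost does not grow. ∎

A family $\mathcal X$ of sets of groups *covers* a solution if, for each mixed cluster $P$, some $X\in\mathcal X$ satisfies $supp(P)\subseteq X$ and $w(X)=w(P)$. Let $\|\mathcal X\|=\sum_{X\in\mathcal X}|X|$.

**Lemma 8.** *Let $q$, the groups, the family $\mathcal X$ and all their widths be given. Suppose that $\mathcal X$ covers some $q$-simple solution $\Pi$. Then a solution of cost at most $c(\Pi)$ can be computed in time $2^{O(q)}k^2(t+\|\mathcal X\|)\log n$.*

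*Proof.* We use color coding [3]. There are at most $q$ small groups, and we give each its own color. The other groups receive $q$ further colors. By [20], in time $2^{O(q)}t\log n$ we can list $2^{O(q)}\log n$ such colorings so that every set of at most $q$ groups is colored injectively by one of them. We run the following computation for each coloring $\chi$.

A row of $g$ placed in a cluster with support inside $X\in\mathcal X$ is charged $\gamma(g,X)=w(X)-w(\{g\})$. A row set aside for a pure cluster is charged nothing. The cost of a solution is at most its total charge plus the constant $\sum_g s(g)w(\{g\})$. For $\Pi$, with its covering sets, equality holds.

For a set $S$ of colors, an *$S$-set* is a set of groups that $\chi$ maps bijectively onto $S$. We compute charges for three kinds of partial solutions, in which a *finished* cluster has at least $k$ rows.

- $T(g,S,x)$, for $\chi(g)\in S$ and $0\le x<2k$. The rows of an $S$-set containing $g$ lie in finished clusters, except for $x$ rows of $g$ that are not yet charged.
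- $T_{open}(X,S,z)$, for $0\le z<2k$. The rows of an $S$-set lie in finished clusters, except for $z$ rows from groups of $X$ that are already charged for $X$.
- $T_{below}(g,S,y)$, for $\chi(g)\notin S$ and $0\le y\le\min\{s(g),2kq\}$. The rows of an $S$-set, together with $y$ rows of $g$, lie in finished clusters.

For $S=\emptyset$, the entries $T_{open}(X,\emptyset,0)$ and $T_{below}(g,\emptyset,0)$ are $0$, and the others are $\infty$. Entries outside the stated ranges are $\infty$. For nonempty $S$, by increasing $|S|$, we set
$$T(g,S,x)=\min\{T_{below}(g,S\setminus\{\chi(g)\},y):\ s(g)-x-y=0\ \text{ or }\ s(g)-x-y\ge k\}, \tag{2}$$
$$T_{open}(X,S,z)=\min\{T_{open}(X,S\setminus S',z-x)+T(g,S',x)+x\,\gamma(g,X)\}, \tag{3}$$
$$T_{below}(g,S,y)=\min\{T_{below}(g,S\setminus S',y-x)+x\,\gamma(g,X)+\min_{z\ge k-x}T_{open}(X,S',z)\}. \tag{4}$$
In (3) and (4), $S'$ ranges over the nonempty subsets of $S$, and $1\le x<2k$. In (3), $g$ ranges over $X$. In (4), $X$ ranges over the members of $\mathcal X$ containing $g$. In (2), the remaining $s(g)-x-y$ rows, if any, form a pure cluster.

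Components are combined by $T_{all}(\emptyset)=0$ and
$$T_{all}(S)=\min\{T_{all}(S\setminus S')+T(g,S',0):\ \chi(g)\in S'\subseteq S\}.$$
We take the best $S$ that contains the colors of all small groups, and make each unused group a pure cluster.

Disjoint sets of colors involve disjoint sets of groups. By induction, every finite entry therefore describes a partial solution of the stated kind, and the output is a solution.

Conversely, let $\chi$ be injective on the active groups of $\Pi$, and root each nontrivial component at a group. Each mixed cluster has a child group. So a group has fewer than $q$ mixed clusters as children, and they hold at most $2kq$ of its rows. Recurrence (3) adds one child group to a cluster, (4) adds one mixed child cluster to a group, and (2) completes a group. By induction from the leaves, the computed charge is at most that of $\Pi$.

Once the inner minimum of (4) is tabulated, one coloring takes $2^{O(q)}k^2(t+\|\mathcal X\|)$ operations. ∎

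**Theorem 9.** *For $\delta\ge1$, $k$-AP$(\delta,0)$ can be solved in time $2^{O(\delta)}n^{\delta+1}(m+\log n)$, and also in time $2^{m+O(\delta)}(nm)^{O(1)}$. Both bounds hold for all $k$ and all alphabets, and for tables that already contain suppressed entries.*

*Proof.* By Lemmata 6 and 7, some optimal solution is $6\delta$-simple and has supports of size at most $\delta+1$. The groups can be found in time $O(n^2m)$.

Let $\mathcal X$ consist of all nonempty sets of at most $\delta+1$ groups. Then $\|\mathcal X\|\le(\delta+1)t^{\delta+1}$, and the widths take time $O(m\|\mathcal X\|)$. Since $kt\le n+\delta$, we have $k^2t^{\delta+1}\le(\delta+1)^2n^{\delta+1}$. Lemma 8 gives the first bound.

For the second bound, take each set $J$ of columns and put in $\mathcal X$ the classes of groups that agree on $J$. Then $\|\mathcal X\|\le2^mt$. A cluster is covered by choosing as $J$ its unsuppressed columns. ∎

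## 5 SETH-hardness of $k$-AP$(\delta,0)$

We now prove that the exponent in Theorem 9 is optimal. For $\delta\ge2$ we build tables in which a group of size $k$ lends one row to each of $\delta$ small groups, and is refilled by $\delta$ donors. These $\delta+1$ groups have to be chosen together. The reduction starts from the following problem.

**Problem 2.** Rooted $r$-Union.
**Input:** two lists $\mathcal A,\mathcal B$ of at most $N$ subsets of a universe $U$, and an integer $0\le\tau\le|U|$.
**Output:** whether $|A\cup B_1\cup\dots\cup B_r|\le\tau$ for some $A\in\mathcal A$ and some $B_1,\dots,B_r$ at distinct positions of $\mathcal B$.

**Lemma 10.** *Let $r\ge2$, $\varepsilon>0$ and $c$ be constants. Under SETH, Rooted $r$-Union cannot be solved in time $O(N^{r+1-\varepsilon}|U|^c)$.*

The proof is in the Appendix. The difficulty is that the sets $B_i$ come from a single list, and we handle it by extending the Reed–Solomon gadget of Karthik and Manurangsi [17] from two sets to $r$ sets. Bukh, Karthik and Narayanan [9] prove a related bound for set intersection, with randomized reductions and a universe as large as the list. Here we need a bound that tolerates every polynomial in $|U|$.

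Take an instance of Rooted $\delta$-Union with $\delta\ge2$ and $N\ge 2$, and set $k=\delta+1$. The table $R$ has three kinds of groups:

- small groups $z_1,\dots,z_\delta$, of $k-1$ rows each;
- a *hub* of $k$ rows for each $A\in\mathcal A$;
- a *supplier* of $k+1$ rows for each $B\in\mathcal B$.

Thus $def(R)=\delta$. The columns form four kinds of blocks.

1. The *test block* has a column for each element of $U$. The hub of $A$ holds $1$ on $A$ and $0$ elsewhere. The supplier of $B$ holds $2$ on $B$ and $0$ elsewhere. Each $z_i$ holds $2$ everywhere.

2. The *supplier block* has $\ell=(|U|+1)\lceil\log_2N\rceil$ columns. Each supplier holds its index in binary, with every bit repeated $|U|+1$ times. All other groups hold $2$. Set $\beta=k(\delta|U|+\ell+\tau)$ and $\lambda=\beta+1$.

3. For the *hub block*, choose a prime $u=O(\log N)$ with $u\ge2\lceil\log_2N\rceil$. Give the hubs distinct polynomials over $\mathbb F_u$ of degree less than $\lceil\log_2N\rceil$. The block has $\lambda$ columns for each point of $\mathbb F_u^2$. A hub holds $1$ on the graph of its polynomial and $0$ elsewhere. Suppliers hold $0$, and each $z_i$ holds $1$. Set $M=\lambda u$, $M'=\lambda(u^2-u)$ and $e_0=k(\delta M'+M)+\beta$.

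4. For each $i$ there is a *private block* of $L=e_0+1$ columns, where $z_i$ holds $1$ and all other groups hold $0$.

Two of the graphs in item 3 share fewer than $u/2$ points. Hence the distances inside the hub block are as follows.

| $z_i$ and a hub | $z_i$ and a supplier | a hub and a supplier | two hubs |
|---|---|---|---|
| $M'$ | $M'+M$ | $M$ | at least $M+\lambda$ |

Let $e=\delta kL+e_0$.

**Lemma 11.** *If the instance of Rooted $\delta$-Union is positive, then $R$ has a solution of cost at most $e$.*

*Proof.* Let $A,B_1,\dots,B_\delta$ be a witness. Complete each $z_i$ with one row of the hub of $A$. This gives $\delta$ tight clusters of width $L+M'+|U|$. Cluster the last row of that hub with one row of each of the $\delta$ suppliers. This gives a tight cluster of width at most $M+\ell+\tau$. All other rows form pure clusters. ∎

**Lemma 12.** *If $R$ has a solution of cost at most $e$, then the instance of Rooted $\delta$-Union is positive.*

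*Proof.* Every cluster meeting $z_i$ is mixed, and pays $L$ per row in the private block of $z_i$. As $L>e_0$, the group $z_i$ lies in a single tight cluster $Z_i$. Call the remaining row of $Z_i$ its *helper*. No $z_j$ is split and $k-1\ge2$, so each helper comes from a hub or a supplier. The blocks that are not private cost at most $e_0$ in total.

In the hub block, the clusters $Z_i$ pay at least $\delta kM'$. The further cost in this block is at most $kM+\beta<kM+\lambda$. Each of the following contributes at least $kM$ to that further cost:

- a helper that comes from a supplier;
- a mixed cluster, other than the $Z_i$, that meets a hub.

Since $kM\ge\lambda$, there is at most one such helper or cluster altogether. Moreover, such a cluster must be tight and meet only one hub, as otherwise it pays at least $kM+\lambda$.

Because $\delta\ge2$, some helper comes from a hub, say the hub of $A$. A hub that provides helpers keeps between $1$ and $k-1$ rows, and these lie in mixed clusters other than the $Z_i$. So there is exactly one such cluster $P$, and all helpers come from the hub of $A$. Thus $P$ consists of the last row of this hub and $\delta$ rows of suppliers.

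The hub block now costs $k(\delta M'+M)$. The $Z_i$ pay $k\delta|U|$ in the test block, and $P$ pays $k\ell$ in the supplier block. At most $k\tau$ of the budget remains.

Suppose that $P$ contains two rows of one supplier. Between $2$ and $k-1$ rows of that supplier lie outside $P$, so another cluster meets two suppliers. It pays more than $k|U|\ge k\tau$ in the supplier block, which is impossible. Hence $P$ meets $\delta$ distinct suppliers, with sets $B_1,\dots,B_\delta$. Its width in the test block is $|A\cup B_1\cup\dots\cup B_\delta|$, which must be at most $\tau$. ∎

**Theorem 13.** *Let $\delta\ge1$, $\varepsilon>0$ and $c$ be constants. Under SETH, $k$-AP$(\delta,0)$ cannot be solved in time $O(n^{\delta+1-\varepsilon}m^c)$, even for $k=\delta+1$ and a ternary alphabet.*

*Proof.* For $\delta\ge2$, the construction has $n=O(N)$ and $m=(|U|\log N)^{O(1)}$. The claim follows from Lemmata 10, 11 and 12.

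For $\delta=1$ we use the following result [17, Theorem 1.4]. Under SETH, for each $\varepsilon>0$ there is a constant $a$ such that the minimum Hamming distance $\Delta$ among $N$ distinct points of $\{0,1\}^D$, with $D=(\log N)^a$, cannot be computed in time $O(N^{2-\varepsilon})$.

Pad the points with zeros to length $m=3D$, take two copies of each, and add one row $z$ consisting of the symbol $2$. For $k=2$ this table has deficiency $1$. If $x,y$ is a closest pair, the clusters $\{z,x\}$ and $\{x,y,y\}$ give a solution of cost $2m+3\Delta$.

This cost is optimal. If the cluster of $z$ has at least three rows, it costs at least $3m\ge2m+3\Delta$. Otherwise it costs $2m$ and leaves an odd number of rows. Some other cluster then has at least three rows, is mixed, and costs at least $3\Delta$. So the optimum determines $\Delta$. ∎

The third symbol cannot be dropped from Theorem 13, as the next statement shows. Its proof is in the Appendix.

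**Proposition 14.** *Over a binary alphabet, $k$-AP$(2,0)$ can be solved in time $n^{2.9}m^{O(1)}$.*

## 6 A PTAS for $k$-AP$(\delta,\nu)$

An inserted row has deficiency up to $k-1$, and an optimal solution may use that many donors for it. We show that a nearly optimal solution needs few donors. Either all groups near the inserted rows have many rows to spare, or one of them has close to $k$ rows and can take in the inserted rows at a small loss.

Let $R$ be an instance of $k$-AP$(\delta,\nu)$. A group is *new* if it is small and consists only of inserted rows. Otherwise it is *old*. We use the same words for its rows. There are at most $\nu$ new rows, and the old groups have total deficiency at most $\delta$. This distinction is used only in the analysis.

Fix $0<\varepsilon\le1$ and let $\mu=1+\delta+\nu/\varepsilon$.

**Lemma 15.** *Let $k>\mu$, and let $K$ be a nontrivial component of a canonical solution. Let $\nu_K$ be the number of its new rows, and $\delta_K$ the total deficiency of its old groups. The rows of $K$ can be reclustered, at a cost at most $1+2\varepsilon$ times their present cost, so that at most $3(\delta_K+\nu_K)+\nu_K/\varepsilon$ large groups are active.*

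*Proof.* The number $d_K$ of small groups satisfies $1\le d_K\le\delta_K+\nu_K$, by Lemma 4(6). If $K$ has no pure cluster, it has at most $3d_K$ groups by Lemma 5, and we leave it unchanged.

Assume that $K$ has a pure cluster. Then all its mixed clusters are tight, since shifting one row from a loose mixed cluster to a pure cluster would lower the cost. So the cost of $K$ is $k\sum_Pw(P)$, summed over its clusters.

*Case 1: every old group of $K$ has more than $(1+\varepsilon)k$ rows.* Every cluster is a home, so $K$ has no more clusters than groups. If $K$ has a loose cluster, that cluster is pure, and we set it aside together with its group, which is old. The remaining $j$ old groups lie in at most $j+\nu_K$ tight clusters. Hence $j(1+\varepsilon)k\le(j+\nu_K)k$, that is, $j\le\nu_K/\varepsilon$. So $K$ has at most $1+\nu_K/\varepsilon$ large groups, and we leave it unchanged.

*Case 2: some old group $b$ of $K$ has at most $(1+\varepsilon)k$ rows.* We proceed in four steps.

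*Assigning clusters.* We assign to the old groups distinct clusters $P(g)$, with $P(g)$ meeting $g$. A donor receives its pure cluster. The other old groups meet only tight mixed clusters. Any $j$ of them contain at least $jk-\delta>(j-1)k$ rows, so they meet at least $j$ such clusters. Hall's theorem completes the assignment.

*Moving the old rows.* A row of an old group $g$ is *away* if it is not in $P(g)$. As long as some away row lies in an unassigned cluster, or in a cluster with more than $k$ rows, move it to the cluster assigned to its group. The number of away rows decreases, so this ends. Every support stays inside the original one, and every assigned cluster keeps at least $k$ rows.

Call $P(g)$ *busy* if it now contains fewer than $k$ rows of $g$. A cluster containing an away row is assigned and has exactly $k$ rows, so it is busy. It follows that a busy cluster contains at most $k$ old rows. An assigned cluster that is not busy contains at least $k$ rows of its group and no other old row. An unassigned cluster contains no old row.

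*Moving the new rows.* Remove the new rows from all clusters that are not busy. These clusters become pure or disappear.

Suppose that some cluster is busy. Call two clusters adjacent if their original supports intersect. As $K$ is connected, its clusters can be partitioned into connected classes with exactly one busy cluster each. Put every removed row in the busy cluster of its class. That cluster then has at most $k+\nu\le(1+\varepsilon)k$ rows. By (W1) and repeated use of (W2), its width is at most the sum of the original widths in its class.

If no cluster is busy, put all new rows in $P(b)$. This cluster then has at most $(1+2\varepsilon)k$ rows, and its width is at most the sum of all original widths in $K$. In both cases the cost is within the stated bound.

*Counting.* For an old group $g$, let $x_g$ be the number of away rows inside $P(g)$, and let $y_g$ be the number of away rows of $g$. Then $\sum_g(x_g-y_g)=0$. If $x_g>0$, then $P(g)$ is busy, and
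$$s(g)-y_g+x_g\le k. \tag{5}$$
Thus $x_g-y_g\le def(g)$ for every old group, and so at most $\delta_K$ groups have $y_g>x_g$.

Let $g$ be large and active, with no new row in $P(g)$. If $x_g>0$, then $y_g>x_g$ by (5). If $x_g=0$, then $P(g)$ is pure, so $g$ has a row elsewhere, and again $y_g>x_g$. At most $\nu_K$ clusters contain a new row. Hence at most $\delta_K+\nu_K$ large groups are active. ∎

**Lemma 16.** *If $k>\mu$, then $R$ has a $\lfloor15\mu\rfloor$-simple solution of cost at most $1+2\varepsilon$ times the optimum.*

*Proof.* Apply Lemma 15 to each nontrivial component of a canonical solution. Let $R'$ consist of the groups that are active afterwards. We may assume that $R'$ is not empty. It has a solution within the required cost, at most $\delta+\nu$ small groups, and at most $3(\delta+\nu)+\nu/\varepsilon$ large groups.

Now take a canonical solution of $R'$. Its donors are large, so by Lemma 5 it has at most $12(\delta+\nu)+3\nu/\varepsilon\le15\mu$ active groups. Apply Lemma 7, and add the groups outside $R'$, none of which is small, as pure clusters. ∎

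**Theorem 17.** *Given $\delta$, $\nu$, $0<\varepsilon\le1$ and an instance of $k$-AP$(\delta,\nu)$ without suppressed entries, a $(1+\varepsilon)$-approximate solution can be computed in time $2^{O(\mu^2)}n^{O(\mu)}m$, where $\mu=1+\delta+\nu/\varepsilon$.*

*Proof.* If $k\le\mu$, then $def(R)\le\delta+\nu k=O(\mu^2)$. By Lemmata 6 and 7, some optimal solution is $6\,def(R)$-simple. It is covered by the family of all nonempty sets of fewer than $2k$ groups, so Lemma 8 finds an optimal solution.

If $k>\mu$, apply Lemma 8 with $q=\lfloor15\mu\rfloor$ and the family of all nonempty sets of at most $q$ groups. By Lemma 16, the result is a $(1+2\varepsilon)$-approximation. Running the algorithm with $\varepsilon/2$ completes the proof. ∎

## Appendix

### Proofs of Section 5

#### Proof of Lemma 10

In the $(r+1)$-Orthogonal Vectors problem we are given sets $V_0,\dots,V_r$ of $N$ vectors each in $\{0,1\}^D$. We must decide whether there are $a_i\in V_i$ with $\prod_ia_i[j]=0$ for all $j$. Under SETH, for fixed $r$ this problem has no algorithm of time $N^{r+1-\varepsilon'}D^{O(1)}$ with $\varepsilon'>0$ ([25]; see also [18, 24]). We regard vectors of different sets $V_i$ as different objects.

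Suppose that the lemma fails. We may assume that $\varepsilon<1$, that $c\ge1$, and that $N$ is large.

*Encoding orthogonality.* For $a\in V_i$, define a subset of $\{1,\dots,D\}\times\{0,\dots,r\}$ by
$$\Theta(a)=\{(j,l):l>i,\ a[j]=0\}\ \cup\ \{(j,i):a[j]=1\}.$$
Take one vector $a_i$ from each $V_i$. The pair $(j,l)$ lies in none of the sets $\Theta(a_i)$ exactly when $l$ is the least index with $a_l[j]=0$. Hence $|\bigcup_i\Theta(a_i)|\ge rD$, with equality exactly when the vectors are orthogonal.

*Forcing one vector from each set.* This part follows the idea of [17], which in turn draws on the locally dense codes of [13]. Fix an integer $\kappa\ge4c/\varepsilon$ and a prime $Q$ with $N^{1/\kappa}\le Q\le2N^{1/\kappa}$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_Q$ of degree less than $\kappa$, so that $N\le|\mathcal P|=O(N)$. For $1\le i\le r$, give the vectors $a\in V_i$ distinct polynomials $f_a\in\mathcal P$. For $1\le i<j\le r$, choose pairwise disjoint sets $E_{ij}\subseteq\mathbb F_Q$ of size $b=\lfloor Q/\binom r2\rfloor$.

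Fix a pair $i<j$. A monic polynomial $\varphi$ of degree $\kappa$ *serves* $f\in\mathcal P$ if $\varphi+f$ has $\kappa$ distinct roots in $E_{ij}$. Each $f$ is served by $\binom b\kappa$ of the $Q^\kappa$ monic polynomials, and this fraction is bounded below by a positive constant. By averaging, some $\varphi$ serves a constant fraction of any given subset of $\mathcal P$. So a greedy choice finds, in time $N^2(\log N)^{O(1)}$, a list $\mathcal L_{ij}$ of $O(\log N)$ monic polynomials that together serve all of $\mathcal P$.

Choose one $\varphi_{ij}\in\mathcal L_{ij}$ for each pair. For $a\in V_i$ with $i\ge1$, let
$$\Gamma(a)=\{(x,f_a(x)+\varphi_{ij}(x)):j>i,\ x\in E_{ij}\}\ \cup\ \{(x,f_a(x)):1\le j<i,\ x\in E_{ji}\}.$$
These subsets of $\mathbb F_Q^2$ have size $(r-1)b$, and they satisfy the following.

- For distinct $a,a'\in V_i$, common points correspond to roots of $f_a-f_{a'}$. There are at most $\kappa-1$.
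- For $a\in V_i$ and $a'\in V_j$ with $i<j$, common points correspond to roots of $\varphi_{ij}+f_a-f_{a'}$ in $E_{ij}$. There are at most $\kappa$, and exactly $\kappa$ if $\varphi_{ij}$ serves $f_a-f_{a'}$.
- No point is common to vectors from three different sets $V_i$.

Let $\rho=r(r-1)b-\kappa\binom r2$. The size of a union is at least the sum of the sizes minus the sum of the sizes of the pairwise intersections. So any $r$ distinct vectors satisfy $|\bigcup\Gamma(a)|\ge\rho$, and the inequality is strict if two of them come from the same $V_i$. Equality holds for $a_1\in V_1,\dots,a_r\in V_r$ if every $\varphi_{ij}$ serves $f_{a_i}-f_{a_j}$.

*The instances.* Let $U$ be the disjoint union of $\{1,\dots,D\}\times\{0,\dots,r\}$ and $rD+1$ copies of $\mathbb F_Q^2$. The list $\mathcal A$ contains $\Theta(a)$ for each $a\in V_0$. For each $a$ in $V_1,\dots,V_r$, the list $\mathcal B$ contains the union of $\Theta(a)$ with all $rD+1$ copies of $\Gamma(a)$. Set $\tau=(rD+1)\rho+rD$.

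If this instance is positive, the sets $\Gamma$ of a witness have a union of size exactly $\rho$. So the witness has one vector from each $V_i$. Its sets $\Theta$ have a union of size at most $rD$, so the vectors are orthogonal.

Conversely, let $a_0,\dots,a_r$ be orthogonal. For some choice of the $\varphi_{ij}$, each $\varphi_{ij}$ serves $f_{a_i}-f_{a_j}$, and the corresponding instance is positive.

There are $(\log N)^{O(1)}$ choices. Each instance has lists of length $O(N)$, and $|U|^c=O(D^cN^{2c/\kappa})=O(D^cN^{\varepsilon/2})$. We would therefore solve $(r+1)$-Orthogonal Vectors in time $N^{r+1-\varepsilon/2}D^c(\log N)^{O(1)}$, contradicting SETH. ∎

#### Proof of Proposition 14

Here $t\le(n+2)/k$. The algorithm of Theorem 9 takes time $O(n^2m+t^3m+k^2t^3\log n)$, which is within the bound when $k\ge n^{1/5}$.

Let $k<n^{1/5}$, and compute all distances between groups. In the optimal solution used for Theorem 9, each mixed cluster has one or two child groups. In (4) we may therefore dispense with $X$ and $T_{open}$, and minimize directly over the children of the new cluster. The case of one child is handled by enumeration, in time $O(k^2t^2)$ per coloring.

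For two children, fix their disjoint color sets $S_1,S_2$. Fix also the numbers $x,x_1,x_2<2k$ of rows that the parent and the children give to the cluster, with $z=x+x_1+x_2\ge k$. There are $O(k^3)$ such choices.

In a column where three binary rows disagree, exactly two of the three pairs disagree. So the value needed for the parent $g$ is
$$\min_{g_1,g_2}\Big(T(g_1,S_1,x_1)+T(g_2,S_2,x_2)+\frac z2\big(H(g,g_1)+H(g_1,g_2)+H(g_2,g)\big)\Big).$$
One $(\min,+)$-product of $t\times t$ matrices performs the minimization over $g_1$ for all pairs $(g,g_2)$. Then $O(t^2)$ further operations give the value for all $g$.

After doubling, the finite entries of these matrices are nonnegative integers of magnitude $O(km)$. A $(\min,+)$-product with entries in $\{0,\dots,W,\infty\}$ can be computed in time $O(Wt^{2.38})$, up to logarithmic factors [2, 4, 12]. Up to such factors, all products together take time
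$$O(k^4t^{2.38}m)=O(k^{1.62}n^{2.38}m)=O(n^{2.71}m).$$
The remaining work is also within the stated bound. ∎
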